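\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RT}{\bar{\mathcal{R}}_T}

\begin{document}
\title{Learning Autonomous Linear Systems From Multiple Trajectories:
A Proof by Scalar Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the error made when the dynamics of an autonomous linear system are
learned by least squares from $N$ independent output trajectories. Xin, Chiu
and Sundaram bounded this error by combining three random matrix inequalities.
We give a short proof of their theorem that uses none of them. Along any fixed
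direction, the error is that of a regression on one scalar regressor, and
one-dimensional Gaussian integrals control it. A single union bound over
directions then gives the spectral norm. The proof recovers all of the original
constants and needs only one of the three original conditions on $N$. When the
initial state has non-zero mean, it also gives the rate
$\mathcal{O}(\sqrt{\log N/N})$ without any stability assumption.
\end{abstract}

\section{Introduction}
Finite sample theory for system identification asks how much data is needed to
fit a dynamical model to a given accuracy. When an experiment can be repeated,
the data may consist of many short, independent trajectories. The paper
\cite{dean} analyzes this setting when the state is measured, and the paper
\cite{zheng} treats partially measured systems excited by known inputs. For
systems driven only by noise, the paper \cite{tsiamis} gives guarantees from
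one long trajectory in steady state. The paper \cite{xin} obtains guarantees
from multiple transient trajectories. Its main result, \cite[Theorem~1]{xin},
bounds the least squares error for the matrix $G$ that predicts future outputs
from past outputs.

The usual way to prove such a bound is to estimate the smallest eigenvalue of
the Gram matrix of the regressors and, separately, the norms of the cross
terms. The tutorial \cite{matni} presents this method, and the more recent
paper \cite{sun} applies it to multiple trajectories with a steady state Kalman
filter. In \cite{xin}, it requires three imported inequalities. The first
bounds the smallest eigenvalue of a Wishart matrix, and its standard proof uses
Gordon's comparison theorem and Gaussian concentration \cite{davidson}. The
second bounds the product of a fixed matrix and a Gaussian matrix \cite{oymak}.
The third bounds the product of two Gaussian matrices \cite{dean}. A non-zero
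initial mean also creates cross terms inside the Gram matrix, which are
absorbed by requiring more samples.

In this paper, we fix a direction first and compute the error in that direction
exactly. The Gram matrix is then replaced by the squared length of one vector,
and the only random matrix whose norm we estimate is the error itself.

\subsection{Contributions}
Our tools are known. The reduction to one regressor is the partial regression
identity of Frisch, Waugh and Lovell \cite{frisch,lovell}. The same geometry is
used in \cite[Lemma~3.2]{sankar} and \cite[Proposition~3.2]{burgisser} to bound
the inverse or pseudoinverse of a Gaussian matrix in a fixed direction,
uniformly in the mean. The paper \cite{sarkar} combines a fixed-direction law
with a covering argument for the inverse of a centered Wishart matrix. We apply
these ideas to the whole identification error, including its bias, with the
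following results.
\begin{itemize}
\item We prove \cite[Theorem~1]{xin} with its stated constants and probability.
Starting from the Kalman filter model in which that theorem is posed, the proof
uses only linear algebra, scalar Chernoff bounds and a volume comparison. All
of these steps are included.
\item The bound that we obtain on the way is stronger. It removes two of the
three sample size conditions. For a non-zero initial mean, it extends the rate
$\mathcal{O}(\sqrt{\log N/N})$ from strictly stable systems to marginally
stable and unstable ones.
\end{itemize}

\section{Mathematical notation and terminology}
All matrices are real, and $*$ denotes transposition. We write $\|\cdot\|$ for
the Euclidean norm of a vector and the spectral norm of a matrix,
$\sigma_{min}(\cdot)$ for the smallest singular value, and $\rho(\cdot)$ for
the spectral radius. The vector $\one\in\mathbb{R}^N$ has all entries equal to
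one. The Gaussian law with mean $a$ and covariance $\Sigma$ is
$\mathcal{N}(a,\Sigma)$. Matrix square roots are symmetric, and logarithms are
natural.

\section{Problem formulation}
We keep the model and notation of \cite{xin}. The system is
\begin{equation}\label{system}
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation}
with $x_k\in\mathbb{R}^n$ and $y_k\in\mathbb{R}^m$. The vectors
$x_0\sim\mathcal{N}(\mu,\Sigma_0)$, $w_k\sim\mathcal{N}(0,Q)$ and
$v_k\sim\mathcal{N}(0,R)$, $k\geq0$, are mutually independent.

\begin{assumption}\label{asm}
$R\succ0$, $(A,C)$ is observable, and $(A,Q^{1/2})$ is controllable.
\end{assumption}

The paper \cite{xin} also assumes a rank condition, and that $\rho(A)\leq1$
when $\mu\neq0$. We need neither assumption.

The Kalman filter form of \eqref{system} is
\begin{equation}\label{filter}
\hat x_{k+1}=A\hat x_k+K_ke_k,\qquad y_k=C\hat x_k+e_k,\qquad \hat x_0=\mu,
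\end{equation}
where $P_0=\Sigma_0$ and
\[
\bar R_k=CP_kC^*+R,\qquad K_k=AP_kC^*\bar R_k^{-1},\qquad
P_{k+1}=AP_kA^*+Q-K_k\bar R_kK_k^*.
\]
The innovations $e_k\sim\mathcal{N}(0,\bar R_k)$ are independent
\cite{anderson}.

\section{Subspace identification technique}
The data are $N$ independent output trajectories of length $T=p+f$, where
$p,f>n$. The $i$-th column of $Y_-\in\mathbb{R}^{mp\times N}$ stacks the
outputs $y_0,\dots,y_{p-1}$ of trajectory $i$. The $i$-th column of
$Y_+\in\mathbb{R}^{mf\times N}$ stacks its outputs $y_p,\dots,y_{T-1}$.
Stacking the innovations in the same way gives $E_-$ and $E_+$. Set
\[
\hat X_0\triangleq\mu\one^*,\qquad
\RT\triangleq\max_{0\leq k<T}\|\bar R_k\|,\qquad
\Phi_p\triangleq(A-K_{p-1}C)\cdots(A-K_0C).
\]
We use three block matrices, with blocks indexed from zero. The matrix
$\mathcal{O}_l$ has block rows $C,CA,\dots,CA^{l-1}$. The matrix
$\mathcal{K}_p$ has block columns $(A-K_{p-1}C)\cdots(A-K_{j+1}C)K_j$ for
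$0\leq j<p$, the last of which is $K_{p-1}$. The matrix
$\mathcal{T}_b^a\in\mathbb{R}^{mb\times mb}$ is block lower triangular, with
$I_m$ on the diagonal and $CA^{i-j-1}K_{a+j}$ in position $(i,j)$ for $i>j$.

\subsection{Linear regression}
The matrix to be learned and its least squares estimate are
\[
G\triangleq\mathcal{O}_f\mathcal{K}_p,\qquad
\hat G\triangleq Y_+Y_-^*(Y_-Y_-^*)^{-1}.
\]
Since $\hat x_{k+1}=(A-K_kC)\hat x_k+K_ky_k$, the filter states at time $p$ are
the columns of $\mathcal{K}_pY_-+\Phi_p\mu\one^*$. Running \eqref{filter}
forward from times $0$ and $p$ therefore gives
\begin{equation}\label{regression}
Y_-=\mathcal{O}_p\mu\one^*+\mathcal{T}_p^0E_-,\qquad
Y_+=GY_-+\mathcal{T}_f^pE_++\beta\one^*,\qquad
\beta\triangleq\mathcal{O}_f\Phi_p\mu.
\end{equation}
Each column of $Y_-$ has covariance
$\Sigma_E\triangleq\mathcal{T}_p^0\diag(\bar R_0,\dots,\bar R_{p-1})
\mathcal{T}_p^{0*}$. By \eqref{system}, such a column is the sum of the stacked
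noises $v_0,\dots,v_{p-1}$ and an independent vector. Hence
$\Sigma_E\succeq\diag(R,\dots,R)$, as observed in \cite{tsiamis,xin}, and
$\sigma_E\triangleq\sigma_{min}(\Sigma_E)$ satisfies
\begin{equation}\label{sigma}
0<\sigma_{min}(R)\leq\sigma_E\leq\|\mathcal{T}_p^0\|^2\RT.
\end{equation}

We normalize the regressors, their mean and the error by setting
\[
Z\triangleq\Sigma_E^{-1/2}Y_-,\qquad
\nu\triangleq\Sigma_E^{-1/2}\mathcal{O}_p\mu,\qquad
\Delta\triangleq(\hat G-G)\Sigma_E^{1/2}.
\]
The columns of $Z$ are i.i.d.\ $\mathcal{N}(\nu,I_{mp})$, and $Z$ is
independent of $E_+$. We always take $N\geq mp$. Since $Z$ has a density, it
then has full row rank almost surely. Thus $\hat G$ is well defined, and
\eqref{regression} yields
\begin{equation}\label{error}
\Delta=(\mathcal{T}_f^pE_++\beta\one^*)\,Z^*(ZZ^*)^{-1}.
\end{equation}

\section{Main results}
We will compute $\Delta\theta$ for a fixed unit vector $\theta$, bound it with
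high probability, and then let $\theta$ range over a finite set. The first step
is partial regression.

\begin{proposition}\label{prop:identity}
Fix a unit vector $\theta\in\mathbb{R}^{mp}$. Let $h=Z^*\theta$ and
$Z_\perp=(I-\theta\theta^*)Z$. Let $\Pi$ be the orthogonal projector onto the
kernel of $Z_\perp$, and let $r=\Pi h$. Then, almost surely,
\begin{equation}\label{identity}
\|r\|^2\,\Delta\theta=\mathcal{T}_f^pE_+r+\beta\,\one^*r.
\end{equation}
\end{proposition}
\begin{proof}
We have $Z=\theta h^*+Z_\perp$, $Z_\perp r=0$ and $h^*r=\|r\|^2$. Hence
$Zr=\|r\|^2\theta$. The vector $h-r$ lies in the range of $Z_\perp^*$, so both
$h$ and $h-r$ lie in the range of $Z^*$. Therefore $r$ does too, which means
that $Z^*(ZZ^*)^{-1}Zr=r$. Multiplying \eqref{error} on the right by $Zr$ gives
\eqref{identity}.
\end{proof}

The three random quantities $\|r\|^2$, $E_+r$ and $\one^*r$ in
\eqref{identity} are handled by the following standard Chernoff bounds. The
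first one holds for every mean, which is why $\mu$ will not affect the number
of samples required.

\begin{lemma}\label{lem:tails}
Let $g\sim\mathcal{N}(a,I_k)$ and $t>0$.
\begin{itemize}
\item[(a)] For every $a$, $\mathbb{P}(\|g\|^2\leq t)\leq2^{-k}e^{3t/2}$.
\item[(b)] If $a=0$, then $\mathbb{P}(\|g\|^2\geq4(k+t))\leq e^{-t}$.
\item[(c)] If $a=0$ and $k=1$, then $\mathbb{P}(|g|\geq\sqrt{2t})\leq2e^{-t}$.
\end{itemize}
\end{lemma}
\begin{proof}
Completing the square in each coordinate gives
\[
\mathbb{E}\,e^{s\|g\|^2}=(1-2s)^{-k/2}\,e^{s\|a\|^2/(1-2s)},\qquad s<\tfrac12.
\]
Markov's inequality with $s=-3/2$ gives (a). With $s=1/4$, it bounds the
probability in (b) by $2^{k/2}e^{-k-t}\leq e^{-t}$. For (c), use
$\mathbb{E}\,e^{sg}=e^{s^2/2}$ with $s=\pm\sqrt{2t}$.
\end{proof}

For $\delta\in(0,1)$, define $N_0\triangleq8mp+16\log\frac1\delta$,
$L\triangleq\log(5^{mp}/\delta)$ and
\begin{equation}\label{B}
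B\triangleq\|\mathcal{T}_f^p\|\sqrt{\frac{\RT(mf+L)}{N}}
+\|\beta\|\min\left\{\frac12,\ \|\nu\|+\sqrt{\frac{2L}{N}}\right\}.
\end{equation}

\begin{proposition}\label{prop:direction}
Let $\delta\in(0,1)$ and $N\geq N_0$. For each fixed unit vector
$\theta\in\mathbb{R}^{mp}$, we have $\|\Delta\theta\|\leq4B$ with probability
at least $1-4e^{-L}$.
\end{proposition}
\begin{proof}
We use the notation of Proposition~\ref{prop:identity}. The vector
$h\sim\mathcal{N}((\nu^*\theta)\one,I_N)$ and the matrix $Z_\perp$ are jointly
Gaussian. They are uncorrelated because $(I-\theta\theta^*)\theta=0$. Hence $h$
is independent of $\Pi$.

First, condition on $\Pi$, whose rank $k$ is at least $N-mp$. In an orthonormal
basis of the range of $\Pi$, the vector $r$ is Gaussian with covariance $I_k$.
By Lemma~\ref{lem:tails}(a), the inequality
\begin{equation}\label{event1}
\|r\|^2\geq N/4
\end{equation}
fails with probability at most
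\[
2^{mp-N}e^{3N/8}\leq2^{mp}e^{-0.3N}\leq(2e^{-2.4})^{mp}\delta
\leq5^{-mp}\delta=e^{-L}.
\]
Here we used $\log2-\frac38>0.3$, $N\geq N_0$ and $e^{2.4}>10$.

Second, still given $\Pi$, the scalar $\one^*r=(\Pi\one)^*h$ is Gaussian with
mean $\|\Pi\one\|^2\nu^*\theta$ and variance $\|\Pi\one\|^2\leq N$. By
Lemma~\ref{lem:tails}(c), the inequality
\begin{equation}\label{event2}
|\one^*r|\leq N\|\nu\|+\sqrt{2NL}
\end{equation}
fails with probability at most $2e^{-L}$.

Third, condition on $Z$. Then $E_+r$ has the law of
$\|r\|\diag(\bar R_p,\dots,\bar R_{T-1})^{1/2}g$, where
$g\sim\mathcal{N}(0,I_{mf})$. By Lemma~\ref{lem:tails}(b), the inequality
\begin{equation}\label{event3}
\|E_+r\|\leq2\|r\|\sqrt{\RT(mf+L)}
\end{equation}
fails with probability at most $e^{-L}$.

When \eqref{event1}--\eqref{event3} all hold, we have
\[
\frac{\|E_+r\|}{\|r\|^2}\leq4\sqrt{\frac{\RT(mf+L)}{N}},\qquad
\frac{|\one^*r|}{\|r\|^2}\leq4\left(\|\nu\|+\sqrt{\frac{2L}{N}}\right),\qquad
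\frac{|\one^*r|}{\|r\|^2}\leq\frac{\sqrt N}{\|r\|}\leq2,
\]
where the last bound uses the Cauchy--Schwarz inequality. Substituting these
into \eqref{identity} proves the claim.
\end{proof}

To pass to the spectral norm, we use the usual volume bound for a net
\cite[Chapter~4]{vershynin}, together with a singular vector inequality that
also appears in \cite{sankar,burgisser}.

\begin{lemma}\label{lem:net}
There is a set $\mathcal{S}$ of at most $5^k$ unit vectors in $\mathbb{R}^k$
such that $\|M\|\leq\frac87\max_{\theta\in\mathcal{S}}\|M\theta\|$ for every
matrix $M$ with $k$ columns.
\end{lemma}
\begin{proof}
Let $\mathcal{S}$ be a maximal set of unit vectors whose pairwise distances
exceed $1/2$. The balls of radius $1/4$ around its points are disjoint and lie
in a ball of radius $5/4$, so $|\mathcal{S}|\leq5^k$. Let $z$ be a unit
eigenvector of $M^*M$ for its largest eigenvalue. By maximality, some
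$\theta\in\mathcal{S}$ has $\|\theta-z\|\leq1/2$, and thus
$z^*\theta=1-\frac12\|\theta-z\|^2\geq\frac78$. Since
$M^*M\succeq\|M\|^2zz^*$, we get $\|M\theta\|\geq\frac78\|M\|$.
\end{proof}

\begin{theorem}[Error of the least squares estimate]\label{thm:main}
Suppose that Assumption~\ref{asm} holds. Let $\delta\in(0,1)$ and $N\geq N_0$,
and let $B$ be given by \eqref{B}. With probability at least $1-4\delta$,
\[
\sqrt{\sigma_E}\,\|\hat G-G\|\leq\|(\hat G-G)\Sigma_E^{1/2}\|\leq5B.
\]
\end{theorem}
\begin{proof}
Take $\mathcal{S}$ from Lemma~\ref{lem:net} with $k=mp$, and apply
Proposition~\ref{prop:direction} to each of its points. Outside an event of
probability at most $5^{mp}\cdot4e^{-L}=4\delta$, we have
$\|\Delta\|\leq\frac87\cdot4B\leq5B$. The left inequality follows from
$\hat G-G=\Delta\Sigma_E^{-1/2}$.
\end{proof}

The theorem of Xin, Chiu and Sundaram now follows by enlarging each term.

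\begin{corollary}[Theorem 1 of \cite{xin}]\label{cor:xin}
Suppose that Assumption~\ref{asm} holds, and let $\delta\in(0,1)$ and
$N\geq N_0$. With probability at least $1-4\delta$,
\begin{equation}\label{original}
\|\hat G-G\|\leq
\frac{\epsilon_1}{\sqrt N\,\sigma_{min}(\sigma_EI_{mp}+8\zeta)}
+\frac{\|\hat X_0\|\epsilon_2+\|\hat X_0\|^2\epsilon_3}
{N\sigma_{min}(\sigma_EI_{mp}+8\zeta)},
\end{equation}
where $\zeta=\mathcal{O}_p\mu\mu^*\mathcal{O}_p^*$ and
\begin{align*}
\epsilon_1&=32\|\mathcal{T}_f^p\|\|\mathcal{T}_p^0\|\RT
\sqrt{(mf+mp)\log\tfrac9\delta},\\
\epsilon_2&=8\gamma_f\|\mathcal{T}_f^p\|\|\mathcal{O}_p\|
+8\gamma_p\|\Phi_p\|\|\mathcal{T}_p^0\|\|\mathcal{O}_f\|,\\
\epsilon_3&=8\|\mathcal{O}_f\|\|\mathcal{O}_p\|\|\Phi_p\|,\\
\gamma_l&=\RT^{1/2}\left(\sqrt{2(n+ml)}+\sqrt{2\log\tfrac2\delta}\right),
\qquad l\in\{p,f\}.
\end{align*}
\end{corollary}
\begin{proof}
The matrix $\zeta\succeq0$ has rank at most one, and $mp\geq2$. Hence
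$\sigma_{min}(\sigma_EI_{mp}+8\zeta)=\sigma_E$. From the definitions,
\[
\|\beta\|\leq\|\mathcal{O}_f\|\|\Phi_p\|\|\mu\|,\qquad
\|\nu\|\leq\frac{\|\mathcal{O}_p\|\|\mu\|}{\sqrt{\sigma_E}},\qquad
mf+L\leq(mf+mp)\log\tfrac9\delta,\qquad
\RT L\leq\gamma_p^2.
\]
Also, $\sqrt{\sigma_E}\leq\|\mathcal{T}_p^0\|\RT^{1/2}$ by \eqref{sigma}, and
$5\sqrt2\leq8$. Taking the second entry of the minimum in \eqref{B} and
comparing term by term, we obtain from Theorem~\ref{thm:main}
\begin{align*}
\sigma_E\|\hat G-G\|
&\leq5\sqrt{\sigma_E}\,\|\mathcal{T}_f^p\|\sqrt{\frac{\RT(mf+L)}{N}}
+5\sqrt{\sigma_E}\,\|\beta\|\sqrt{\frac{2L}{N}}
+5\sqrt{\sigma_E}\,\|\beta\|\|\nu\|\\
&\leq\frac{\epsilon_1}{\sqrt N}+\frac{\|\mu\|\epsilon_2}{\sqrt N}
+\|\mu\|^2\epsilon_3.
\end{align*}
Since $\|\hat X_0\|=\sqrt N\|\mu\|$, this is \eqref{original}.
\end{proof}

\noindent\textbf{Interpretation of Theorem \ref{thm:main}.}

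\textit{Number of trajectories:} The statement in \cite{xin} requires
$N\geq\max\{N_0,N_1,N_2\}$, where
\[
N_1=\frac{16\|\mathcal{T}_p^0\|\|\mathcal{O}_p\|\|\hat X_0\|\gamma_p}{\sigma_E},
\qquad N_2=2(mf+mp)\log\tfrac1\delta.
\]
It is vacuous for $\delta\geq1/4$, so Corollary~\ref{cor:xin} contains it in
full and shows that $N_1$ and $N_2$ can be omitted.

\textit{Learning rate for a zero initial mean:} If $\mu=0$, then $\beta=0$.
For fixed $p$, $f$ and $\delta$, the error is $\mathcal{O}(1/\sqrt N)$
regardless of $\rho(A)$, as in \cite{xin}.

\textit{Learning rate for a non-zero initial mean:} Fix $f$ and $\delta$. The
first entry of the minimum in \eqref{B}, together with \eqref{sigma}, gives
\[
\|\hat G-G\|\leq\frac{5}{\sqrt{\sigma_{min}(R)}}
\left(\|\mathcal{T}_f^p\|\sqrt{\frac{\RT(mf+L)}{N}}
+\frac12\|\mathcal{O}_f\|\|\Phi_p\|\|\mu\|\right).
\]
The factors $\|\mathcal{T}_p^0\|$ and $\|\mathcal{O}_p\|$, which can grow with
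$p$ when $\rho(A)\geq1$, do not appear. By Proposition~\ref{prop:growth} in the
Appendix, $\RT$ and $\|\mathcal{T}_f^p\|$ are bounded in $p$, and
$\|\Phi_p\|=\mathcal{O}(\alpha^p)$ for some $\alpha\in(0,1)$. Choose
$p=\lceil c\log N\rceil$ with $c\geq1/(2\log\frac1\alpha)$. Then
$\|\Phi_p\|=\mathcal{O}(1/\sqrt N)$, $L=\mathcal{O}(\log N)$, and $N\geq N_0$
for large $N$. The error is therefore $\mathcal{O}(\sqrt{\log N/N})$ for every
system satisfying Assumption~\ref{asm}. For $\mu\neq0$, the paper \cite{xin}
obtains this rate when $\rho(A)<1$, obtains
$\mathcal{O}((\log N)^d/\sqrt N)$ with a system-dependent $d$ when
$\rho(A)=1$, and excludes $\rho(A)>1$.

\begin{remark}
In \cite{xin}, estimates of $(A,C,K_{p-1})$ are extracted from $\hat G$ by a
balanced realization. Their errors are controlled by a deterministic
perturbation bound, \cite[Theorem~2]{xin}, which is taken from
\cite[Theorem~4]{tsiamis} and uses the rank condition of \cite{xin}. We neither
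use nor reprove that bound. It accepts any upper bound on $\|\hat G-G\|$, so it
can be combined with Theorem~\ref{thm:main} without change.
\end{remark}

\section{Conclusion and future work}
We proved the finite sample bound of \cite{xin} from one regression identity,
scalar Gaussian tail bounds and one net. The same argument removes two sample
size conditions and the stability restriction for non-zero initial means. It
relies on the independence of orthogonal components of a Gaussian vector.
Finding an equally short argument for non-Gaussian noise is a natural next
step.

\section*{Appendix}
\subsection*{Auxiliary results}
The following facts, which also appear in \cite{xin}, are needed only for the
discussion of learning rates.

\begin{proposition}\label{prop:growth}
Suppose that Assumption~\ref{asm} holds, and fix $f$. As $p$ grows, $\RT$ and
$\|\mathcal{T}_f^p\|$ remain bounded, and $\|\Phi_p\|=\mathcal{O}(\alpha^p)$
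for some $\alpha\in(0,1)$.
\end{proposition}
\begin{proof}
We use the classical convergence theorem for the Kalman filter
\cite[Chapter~4]{anderson}: under Assumption~\ref{asm} and for any
$P_0\succeq0$, the matrices $P_k$ converge, and $K_k\to K$ with
$\rho(A-KC)<1$. In particular, $\bar R_k$ and $K_k$ are bounded, which gives
the first two claims. Choose $\alpha\in(\rho(A-KC),1)$ and an induced matrix
norm in which $A-KC$ has norm less than $\alpha$. All but finitely many of the
matrices $A-K_kC$ then have norm at most $\alpha$. Submultiplicativity and the
equivalence of norms give the last claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{dean} S.~Dean, H.~Mania, N.~Matni, B.~Recht, and S.~Tu, ``On the
sample complexity of the linear quadratic regulator,'' \emph{Foundations of
Computational Mathematics}, vol.~20, 2020.

\bibitem{zheng} Y.~Zheng and N.~Li, ``Non-asymptotic identification of linear
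dynamical systems using multiple trajectories,'' \emph{IEEE Control Systems
Letters}, vol.~5, 2021.

\bibitem{tsiamis} A.~Tsiamis and G.~J. Pappas, ``Finite sample analysis of
stochastic system identification,'' in \emph{IEEE Conference on Decision and
Control}, 2019. arXiv:1903.09122.

\bibitem{xin} L.~Xin, G.~Chiu, and S.~Sundaram, ``Learning the dynamics of
autonomous linear systems from multiple trajectories,'' arXiv:2203.12794, 2022.

\bibitem{matni} N.~Matni and S.~Tu, ``A tutorial on concentration bounds for
system identification,'' arXiv:1906.11395, 2019.

\bibitem{sun} S.~Sun, W.~Hu, and X.~Wang, ``Finite sample analysis of subspace
identification for stochastic systems,'' arXiv:2501.18853, 2025.

\bibitem{davidson} K.~R. Davidson and S.~J. Szarek, ``Local operator theory,
random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of
Banach Spaces}, vol.~1. North-Holland, 2001.

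\bibitem{oymak} S.~Oymak and N.~Ozay, ``Non-asymptotic identification of LTI
systems from a single trajectory,'' in \emph{American Control Conference},
2019.

\bibitem{frisch} R.~Frisch and F.~V. Waugh, ``Partial time regressions as
compared with individual trends,'' \emph{Econometrica}, vol.~1, 1933.

\bibitem{lovell} M.~C. Lovell, ``Seasonal adjustment of economic time series
and multiple regression analysis,'' \emph{Journal of the American Statistical
Association}, vol.~58, 1963.

\bibitem{sankar} A.~Sankar, D.~A. Spielman, and S.-H. Teng, ``Smoothed analysis
of the condition numbers and growth factors of matrices,'' \emph{SIAM Journal
on Matrix Analysis and Applications}, vol.~28, 2006. arXiv:cs/0310022.

\bibitem{burgisser} P.~B\"urgisser and F.~Cucker, ``Smoothed analysis of
Moore--Penrose inversion,'' \emph{SIAM Journal on Matrix Analysis and
Applications}, vol.~31, 2010. arXiv:1002.4690.

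\bibitem{sarkar} P.~Sarkar, K.~Khare, and S.~Srivastava, ``Moment bounds for
condition numbers and singular values of high-dimensional Gaussian random
matrices: Applications and limitations,'' arXiv:2602.21487, 2026.

\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem{anderson} B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Filtering}.
Prentice-Hall, 1979.
\end{thebibliography}

\end{document}
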